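# Distributed Detection in Rate-Limited Tree Topologies with Byzantines: Critical Fraction and Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study binary detection by $N$ sensors with conditionally i.i.d. observations when a fraction $t$ of them are Byzantine. Communication follows a fixed schedule, and every link carries a bounded number of bits in each direction. We show that on trees of bounded degree, and more generally on networks of bounded degree and treewidth, every $t>0$ keeps the error probability bounded away from zero as $N\to\infty$. This holds even with interaction and secret shared randomness. For an arbitrary sequence of trees and an attacker who knows the hypothesis, we determine exactly the critical fraction below which some bounded rate gives vanishing error. It is the blinding fraction of the parallel topology multiplied by a combinatorial parameter of the trees. Finally, we consider deep perfect $a$-ary trees with $m$-ary uplinks and unrestricted feedback. For small $t$, we show that the optimal error probability is $\exp(-t^{-\Theta(m^2\ln a)})$.

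## I. Introduction

In a multi-hop sensor network, local decisions reach the fusion center (FC) through relays, and some nodes may be Byzantines that falsify data. Kailkhura, Brahma, Han and Varshney [1] analyzed this situation for perfect $a$-ary trees. In their model, the Byzantines blind the FC only if they cover at least half of the nodes. They also designed robust perfect trees under a hardware bound on the degree, and asked what happens in arbitrary topologies.

The relays in [1] forward every decision, so a link near the FC carries a number of bits proportional to the size of the network. When links have bounded rate, relays must fuse what they receive. Without an attacker, fusion slows the decay of the error probability, but the error can still vanish [7]. One may therefore expect that it only lowers the tolerable fraction of Byzantines. We show that under a bound on the degree this fraction drops to zero, and we identify exactly the trees for which it stays positive.

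### A. Related Work

For the parallel topology, Marano, Matta and Tong [3] found the blinding fraction for Byzantines that know the hypothesis. Their attack is related to Huber's least favorable distributions [4]. Trees with forwarding are treated in [1], [2]. Mallick and Chebolu [5] recently obtained the exact error exponent on arbitrary graphs with authenticated messages of unrestricted length.

Rate-limited trees have mostly been studied without attacks. Bounded height permits exponential decay of the error [6]. On regular trees of growing depth, Kanoria and Montanari [7] gave schemes with vanishing error. They proved that the decay is subexponential for binary messages and for a class of node-independent rules. In a tandem, node-independent rules have an error floor if likelihood ratios are bounded [8], but node-dependent rules remove it [9]. Worst-case fragility is known for particular hierarchical estimators such as the remedian [10], and for deterministic one-pass counting with small memory [11]. Those results do not exclude randomized schemes, which can hide from the attacker which sensors matter.

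Our proofs borrow the cut-and-paste property of protocols [12], the parallel repetition argument for interactive proofs [13], multiplicative cascades [14], and predictive quantization [17].

### B. Main Contributions

The results below assume i.i.d. sensors and a fixed communication schedule.

- We construct a multiscale attack that applies to every interactive, randomized protocol with many nested low-rate cuts (Theorem 1).
- We show that any positive fraction of Byzantines causes an error floor if the degree, the treewidth and the link rates in both directions are bounded (Theorem 2).
- We obtain the exact critical fraction of every sequence of trees, against an attacker who knows the hypothesis (Theorem 3). One-way protocols with private randomness attain it.
- For deep perfect trees with unrestricted feedback and small $t$, we determine the double logarithm of the inverse error floor up to absolute constants (Theorem 4).

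Section II gives the model, and Section III develops the attack. Section IV treats the choice of topology. Section V computes the error floor, and Section VI concludes.

## II. System Model

### A. Detection over rate-limited links

The network is a tree $T$ rooted at the FC, with $N$ other nodes. Sections III and IV-A also allow connected graphs with cycles. The perfect $a$-ary tree of depth $K$ is denoted by $T(K,a)$.

Under hypothesis $H_j$, $j\in\{0,1\}$, the nodes make independent observations with law $P_j$. Let $\Delta>0$ be the total variation distance between $P_0$ and $P_1$. The likelihood ratio test with threshold one gives a *local decision* whose detection and false alarm probabilities satisfy $P_d-P_{fa}=\Delta$. We write
$$\alpha=\frac{\Delta}{1+\Delta}.$$
This is the blinding fraction of the parallel topology [3]. It equals $1/2$ for error-free sensors.

A *protocol* has a fixed finite schedule of slots. In each slot, a designated node sends a symbol from a designated finite alphabet to a designated neighbor. The symbol may depend on the sender's observation, on the symbols it has received, and on coins. Coins may be private or shared, and are independent of the hypothesis and the observations. At the end, the FC decides.

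A protocol is *$m$-limited* if, for each direction of each link, the alphabet sizes of the corresponding slots have product at most $m$. It is *$m$-limited with free feedback* if this is required only in the direction of the FC.

### B. Byzantine attack model

The attacker knows the protocol and the hypothesis. Before the observations and coins are drawn, it selects a set $B$ of at most $tN$ nodes. Afterwards, it may see all observations, coins and messages.

A node of $B$ may replace its observation. In a tree, a node whose entire subtree lies in $B$ is *captured* and may send arbitrary symbols. Thus $t$ plays the role of the fraction of covered nodes in [1].

Our protocols withstand this full attacker. Our attacks only replace observations, and they look at neither coins nor messages.

### C. Performance metric

The *error* of a protocol is the supremum of its error probability over both hypotheses and all attacks. Let $P_e(T,m,t)$ be the infimum of the error over $m$-limited protocols, and let $P_e^{fb}(T,m,t)$ be the infimum with free feedback.

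The *critical fraction* $t^*$ of a sequence of trees $(T_N)$ is the supremum of all $t$ such that $P_e(T_N,m,t)\to0$ for some fixed $m$. We set $t^*=0$ if there is no such $t$.

## III. A Multiscale Byzantine Attack

Fix a protocol. A *cluster* is a set of nodes not containing the FC. Its *transcript* is the sequence of symbols that cross its boundary. Its *width* is the product of the alphabet sizes of the slots that leave it. An *environment* for a cluster is a deterministic rule that chooses each incoming symbol from the earlier part of the transcript. In a fixed environment, the number of possible transcripts is at most the width.

Put $A=2^{14}$. A *hierarchy of depth $L$ and width $q$* consists of a family of disjoint clusters at each height $\ell=0,\dots,L$, with two properties.

1. Each cluster of height $\ell<L$ lies in a cluster of height $\ell+1$, its parent, which has at least $A$ times as many nodes.
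2. Each cluster of positive height has width at most $q$.

Clusters of height $0$ are called *cells*.

We first study a deterministic problem. Fix all coins, two candidate observations $x_v^0,x_v^1$ for each node $v$ in a cell, and one observation for every other node. A *labeling* $\sigma$ gives each cell a bit, which selects the candidate used by all its nodes. Let $n_j(\sigma)$ be the number of nodes in cells labeled $j$.

A labeling of the cells of a cluster is *compatible* with a transcript if the cluster, when fed the incoming symbols, emits the outgoing ones. Induction over the slots gives the following *substitution property*. Suppose that the labelings of some disjoint clusters are replaced by labelings compatible with their transcripts in a given run. Then no symbol changes, except on links inside those clusters.

We also need the fact that interleaving the conversations with several clusters gives no advantage. The proof is in Appendix A.

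**Lemma 1.** *Let the labelings of disjoint clusters $S_1,\dots,S_p$ be determined by independent random variables $X_1,\dots,X_p$, and let everything outside these clusters be deterministic. Let $\tau_i$ be the transcript of $S_i$. For nonnegative functions $f_i$,*
$$\mathbb E\prod_i f_i(X_i,\tau_i)\le\prod_i\ \max_{\text{environments of }S_i}\mathbb E f_i(X_i,\tau_i).$$

Next, we show that a deep hierarchy confuses an almost all-zero labeling with an almost all-one labeling. The idea is to perturb every cluster by a random factor of relative size $w$. A cluster with $q$ transcripts cannot track this factor, which saves the attacker a fraction of order $w/q$. The perturbation itself costs only order $w^2$.

**Lemma 2.** *Given a hierarchy of depth $L$ and width $q$, there are labelings $\sigma,\sigma'$ under which the FC receives the same symbols and*
$$n_1(\sigma)+n_0(\sigma')\le 3N e^{-L/(500q^2)}.$$

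*Proof.* Let $n_S$ be the size of a cluster $S$. We may assume that the sizes of the children of $S$ add up to $n_S$. To arrange this, add fictitious children of real size at most $n_S/A$, with fictitious descendants down to height $0$. They contain no nodes and have empty transcripts.

*Step 1: a random labeling.* Put
$$w=\frac1{10q},\qquad g=\frac wq,\qquad \gamma=\frac g{25},\qquad \kappa=\frac{\sinh w}{w},\qquad r=(1-\gamma)\kappa .$$
Since $1\le\kappa\le e^{w^2/6}$, we have $0.996\le r\le e^{-1/(500q^2)}$.

Give each cluster $S$ an independent *step* $\xi_S$, uniform on $[-w,w]$, so that $\mathbb Ee^{\xi_S}=\kappa$. Let $I_S$ be the sum of the steps of $S$ and its ancestors. Label a cell $S$ by $1$ if $I_S>0$, and by $0$ otherwise.

Let $Z_S$ be the least number of nodes labeled $1$ in any labeling of $S$ compatible with its transcript. Then $Z_S$ is a function of the transcript. For positive height, the substitution property gives
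$$Z_S\le\sum_c Z_c,\tag{1}$$
where $c$ ranges over the children of $S$.

*Step 2: a predictor for $Z_S$.* For $S$ of height $\ell$, let $u_S=r^\ell n_Se^{I_S}$. Set $U_S=u_S$ for a cell. For other clusters, set
$$V_S=\sum_cU_c,\qquad U_S=V_S-\frac{\gamma}{1-\gamma}u_S .$$
The ratio $U_S/u_S$ depends only on steps strictly below $S$. We claim that it has mean $1$ and variance at most $2/A$. This is clear for cells. Otherwise,
$$W_S:=\frac{V_S}{u_S}=\sum_c\frac{n_c}{r\,n_S}\,e^{\xi_c}\frac{U_c}{u_c}$$
is a sum of independent terms. By induction, its mean is $\kappa/r=1/(1-\gamma)$. Each $e^{\xi_c}U_c/u_c$ has variance at most $e^{2w}(1+2/A)-1\le1$, and $\sum_c(n_c/n_S)^2\le1/A$. This proves the claim, and Chebyshev's inequality gives
$$\Pr(W_S<1/2)\le8/A.\tag{2}$$

*Step 3: the main induction.* Let $s_S=g\,u_Se^{-\xi_S}$, which depends only on the steps of the ancestors of $S$. We claim that for all values of those steps, every environment of $S$, and every $\theta\ge0$,
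$$\mathbb E\,e^{\theta(Z_S-U_S)}\le e^{\theta^2s_S^2}.\tag{3}$$
For a cell, $Z_S\le n_S\mathbf 1\{I_S>0\}\le U_S$, so (3) holds.

Let $S$ have positive height, and drop the subscript $S$. Put $X=\sum_c(Z_c-U_c)$. By (1), $Z-V\le X$. Since $s_c=s\,e^{\xi}n_c/(rn)$, we have $\sum_cs_c^2\le\nu^2:=2s^2/A$. Condition on $\xi$, and apply Lemma 1 and the induction hypothesis to the children. This yields
$$\mathbb Ee^{\theta X}\le e^{\theta^2\nu^2}\qquad(\theta\ge0).\tag{4}$$
In particular, $\Pr(X\ge s/10)\le e^{-A/800}$.

Now $V=e^\xi Ws/g$, where $\xi$ and $W$ are independent. Given any value $W\ge1/2$, the density of $V$ is therefore at most $e^w/(qs)$. The environment is fixed, so $Z$ lies in a fixed set of at most $q$ values. With (2), we obtain
$$\Pr(|Z-V|<s/10)\le e^w/5+8/A<0.23 .$$
Hence the event $G=\{Z-V\le-s/10\}$ has probability at least $3/4$. Also, $V-U=s\,e^\xi/(25(1-\gamma))\le s/20$. It follows that
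$$Z-U\le X_++Y,\qquad Y:=\frac s{20}-\frac s{10}\mathbf 1_G .$$

Here $\mathbb EY\le-s/40$, so Hoeffding's lemma gives
$$\ln\mathbb Ee^{2\theta Y}\le-\theta s/20+\theta^2s^2/200.\tag{5}$$
For $\lambda\ge0$ and $\lambda'=\lambda+1/\nu$, Jensen's inequality and (4) give
$$\ln\mathbb Ee^{\lambda X_+}\le\frac\lambda{\lambda'}\ln\bigl(1+e^{\lambda'^2\nu^2}\bigr)\le\frac\lambda{\lambda'}(1+\lambda'^2\nu^2)\le2\lambda\nu+\lambda^2\nu^2.\tag{6}$$
Take $\lambda=2\theta$ and combine (5) and (6) by the Cauchy–Schwarz inequality. Since $4\nu\le s/20$, the terms linear in $\theta$ have nonpositive sum. The quadratic terms total less than $\theta^2s^2$. This proves (3).

*Step 4: the two labelings.* Letting $\theta\downarrow0$ in (3) gives $\mathbb EZ_S\le\mathbb EU_S$. For a cluster of height $L$, the rest of the network is an environment once the steps outside the cluster are fixed. Summing over these clusters gives $\mathbb E\sum_SZ_S\le\kappa r^LN$.

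Define $Z'_S$ in the same way, counting nodes labeled $0$. The steps are symmetric, so the same bound holds for $Z'_S$. Some realization therefore has $\sum_S(Z_S+Z'_S)\le2\kappa r^LN\le3Ne^{-L/(500q^2)}$. Substituting the minimizers for the $Z_S$ gives $\sigma$, and substituting those for the $Z'_S$ gives $\sigma'$. ∎

The labelings in Lemma 2 depend on the coins and observations, which are unknown when $B$ is chosen. However, the number of labelings depends only on the number of cells, so the attacker can guess.

**Theorem 1.** *Suppose that a protocol has a hierarchy of depth $L$ and width $q$ with $M$ cells, and that $R$ nodes lie outside the cells. If $\epsilon>0$ and*
$$t\ge3e^{-L/(500q^2)}+\alpha R/N+\epsilon,$$
*then the error of the protocol is at least $2^{-M-1}-e^{-2\epsilon^2N}$.*

*Proof.* Let $p_0,p_1$ be densities of $P_0,P_1$, and let $P_*$ have density $\max(p_0,p_1)/(1+\Delta)$. For each $j$, we can write $P_*=(1-\alpha)P_j+\alpha Q_j$ with a probability law $Q_j$.

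Independently draw the coins, candidates $x_v^j\sim P_j$ for the nodes in cells, and observations from $P_*$ for the other nodes. Call a pair $(j,\sigma)$ *cheap* if $n_{1-j}(\sigma)\le3Ne^{-L/(500q^2)}$. By Lemma 2, for every outcome there is a cheap pair $(j,\sigma)$ such that the FC decides $1-j$ under $\sigma$. There are at most $2^{M+1}$ pairs. Hence one fixed cheap pair $(j,\sigma)$ has this property with probability at least $2^{-M-1}$.

Under $H_j$, the attacker selects the cells labeled $1-j$ and gives their nodes fresh samples from $P_{1-j}$. It also selects each of the $R$ other nodes independently with probability $\alpha$, and gives it a sample from $Q_j$. The observations in use then have exactly the law considered above. By Hoeffding's inequality, the budget is exceeded with probability at most $e^{-2\epsilon^2N}$, and in that case the attacker abstains. ∎

## IV. Robust Topology Design

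We now take the designer's view and ask which topologies escape this attack.

### A. Networks of bounded degree

**Lemma 3.** *Put $b=1$ for a tree. For a network of maximum degree $d$ and treewidth $\omega$, put $b=d(\omega+1)$. For every $L$, each $m$-limited protocol has a hierarchy of depth $L$ and width $m^{3b}$. Its cells are the components left after removing the FC and performing $28L$ rounds of deletions. A round deletes one node from each component in the first case, and at most $\omega+1$ nodes in the second.*

*Proof.* For any nonnegative node weights, a tree has a node whose removal leaves components of at most half the total weight. A graph of treewidth $\omega$ has such a separator with at most $\omega+1$ nodes [15]. Each resulting component has at most $b$ links to the separator. Likewise, each component left by removing the FC has at most $b$ boundary links.

Perform the rounds in pairs. In the first round of a pair, use unit weights. In the second, weight each node by its number of boundary links. A pair of rounds at least halves the size of a component. If a component has at most $3b$ boundary links, its parts have at most $4b$ after the first round and at most $2b+b$ after the second.

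The components present after $0,14,28,\dots,14L$ pairs of rounds form the required hierarchy. ∎

**Theorem 2.** *For all $d,\omega,m$, there is a constant $\zeta$ with the following property. For every sequence of networks $G_N$ of maximum degree at most $d$ and treewidth at most $\omega$, and every $0<t\le1/2$,*
$$\liminf_{N\to\infty}P_e(G_N,m,t)\ge\exp(-t^{-\zeta}).$$

*Proof.* Use Lemma 3 with $q=m^{3b}$ and $L=\lceil500q^2\ln(6/t)\rceil$. Each round splits a component into at most $b$ parts. Thus $M\le b^{28L+1}$, and the number $R$ of deleted nodes is bounded independently of $N$. Theorem 1 with $\epsilon=t/4$ gives a limit inferior of at least $2^{-M-1}$. Finally, $M+1$ is at most a fixed power of $1/t$. ∎

In particular, under the degree constraint of [1], no choice of tree and no protocol of bounded rate makes the error vanish. This is true even for error-free sensors.

### B. The critical fraction of arbitrary trees

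Remove the FC from $T$ and perform $L$ rounds, each of which deletes one node from every remaining component. This is the elimination process that defines tree-depth [16]. Call each deleted node, and each final component with at most $\delta N$ nodes, a *piece*.

Let $f(T;L,\delta)$ be the largest fraction of the nodes that can be placed in pieces. It is nondecreasing in $L$ and in $\delta$. The *shattering fraction* of a sequence of trees is
$$\eta=\lim_{L\to\infty}\ \lim_{\delta\downarrow0}\ \liminf_{N\to\infty}f(T_N;L,\delta).$$

**Theorem 3.** *For every sequence of trees, $t^*=\alpha\eta$. More precisely:*

1. *If $t>\alpha\eta$, then $\limsup_NP_e(T_N,m,t)>0$ for every $m$.*
2. *If $t<\alpha\eta$, then $P_e(T_N,m,t)\to0$ for some $m$. The protocols need only private coins and messages directed toward the FC.*

*Proof.* 1) Put $\epsilon=(t-\alpha\eta)/3$ and $q=m^3$. Choose $L$ with $3e^{-L/(500q^2)}\le\epsilon$. By the definition of $\eta$, there is $\delta>0$ such that $f(T_N;28L,\delta)\le\eta+\epsilon$ for infinitely many $N$.

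For these $N$, take the hierarchy of Lemma 3 and keep only the cells with more than $\delta N$ nodes. Then $M\le1/\delta$ and $R\le(\eta+\epsilon)N$. Theorem 1 gives an error of at least $2^{-1/\delta-1}-o(1)$.

2) Choose $0<\eta'<\eta$ with $t':=t/\eta'<\alpha$. Then $\Gamma:=(1-t')\Delta-t'>0$. By a diagonal argument, there are a fixed $L\ge1$ and a sequence $\delta_N\to0$, with $\delta_NN\ge1$, such that $f(T_N;L,\delta_N)\ge\eta'$ for large $N$. Fix deletions that attain this value. The *weight* of a set is the number of its nodes that lie in pieces.

First, each piece $Q$ delivers to its top node the local decision of a uniformly random member $v_Q$. For this, each node of $Q$ passes on either its own bit or the bit of a child in $Q$. It chooses with probabilities proportional to the numbers of nodes represented. The delivered bit is the *estimate* of $Q$.

Next, we define an estimate in $[0,1]$ for each component $C$ that arises during the deletions, working backward from the last round. Sets of weight zero are ignored. Let $x$ be the node deleted from $C$.

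- Node $x$ receives the estimates of the parts of $C$ below it. It forms their weighted average together with its own bit, rounds it, and sends it to the top node of $C$.
- The top node forms the weighted average of this number and the estimate of the part of $C$ above $x$, which it already holds. It then rounds again.

The FC takes the weighted average over the initial components. All rounding is to multiples of $1/J$, where $J=\lceil8L/\Gamma\rceil$, so the total rounding error is at most $\Gamma/4$. A link carries at most one sample bit and $L+1$ rounded numbers. Hence $m=2(J+1)^{L+1}$ suffices.

To analyze an attack, draw the selection coins of all nodes in advance. If $v_Q\notin B$, let $y_Q^-=y_Q^+$ be the local decision of $v_Q$. This bit arrives intact, because no ancestor of $v_Q$ is captured. If $v_Q\in B$, let $y^-_Q=0$ and $y_Q^+=1$.

Up to rounding error, every transmitted estimate lies between the weighted averages of $y^-_Q$ and $y^+_Q$ over the pieces it represents. Indeed, honest averaging and forwarding preserve this property. A captured node represents only pieces in its own subtree, for which the two averages are $0$ and $1$.

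The nodes of $B$ make up at most a fraction $t'$ of the total weight. Under $H_0$, the overall weighted average of the $y_Q^+$ therefore has mean at most $(1-t')P_{fa}+t'$. Under $H_1$, that of the $y^-_Q$ has mean at least $(1-t')P_d$. These values differ by $\Gamma$, and the FC thresholds at their midpoint.

Different pieces are independent, and each has relative weight at most $\delta_N/\eta'$. Hoeffding's inequality bounds the error by $\exp(-\Gamma^2\eta'/(8\delta_N))$, which tends to zero. ∎

Some examples illustrate the formula.

- Trees of bounded height have $\eta=1$, as one sees by deleting top nodes.
- If every branch at the FC has $o(N)$ nodes, then $\eta=1$ whatever the depth.
- Trees of bounded degree have $\eta=0$, since $L$ rounds create only boundedly many pieces.
- If a fraction $x$ of the nodes are leaves attached to the FC and the rest form a binary tree, then $t^*=\alpha x$. The binary part adds nothing to the number of Byzantines tolerated, up to $o(N)$.

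## V. The Error Floor of Perfect $a$-ary Trees

We return to the topology of [1] and determine how the floor depends on $t$, $a$ and $m$. Lemma 2 needs on the order of $m^2$ levels to take effect. Rounding an average to $m$ values at each level guarantees accuracy over only about $m$ levels. Feedback closes this gap, because each node can be told where its report is likely to fall.

Let $m\ge4$, $n=\lfloor m/4\rfloor$, $0<\beta\le1/2$ and $\Lambda=48/\beta$. The codebook
$$\mathcal C=\{\pm\Lambda i/n^2:0\le i\le n\}\cup\{\pm\Lambda/i:1\le i<n\}$$
has fewer than $m$ points.

**Algorithm 1: Averaging with feedback.** A node receives a hint $y\in[-1,1]$ from its parent. An input node reports its value $\pm1$. Any other node proceeds as follows.

1. Query $\lfloor a/2\rfloor$ children with the hint $y$. Let $c_1$ be their mean report.
2. Query the other children with the hint $c_1$. Let $c_2$ be their mean report.
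3. Let $\bar c$ be the mean of all $a$ reports. Send the point $z'\in\mathcal C$ nearest to $\bar c-y$.

The parent decodes the report as $y+z'$, clipped to $[-1,1]$.

**Lemma 4.** *Suppose that the inputs lie $\ell$ levels below a node and have mean $\mu$. With the hint $0$, its report $c$ satisfies*
$$|\mu-c|\le e_\ell:=\beta+\frac{48\ell}{\beta n^2}.$$

*Proof.* Let $\psi_y(c)=c^2-(c-y)^2/6$. Since $\psi_0\ge0$, it suffices to prove for every hint $y$ that
$$|\mu-c|+\beta\psi_y(c)\le e_\ell.\tag{7}$$
For $\ell=0$, this holds because $c=\mu$ and $\psi_y(c)\le1$.

Assume (7) for $\ell-1$. Its left side is convex in $(\mu,c)$, so it also holds for the mean of each of the two groups of children. Put $p=\lfloor a/2\rfloor/a\in[1/3,1/2]$, $d=c_2-c_1$ and $z=\bar c-y$. Then
$$p\psi_y(c_1)+(1-p)\psi_{c_1}(c_2)=\bar c^2+p(1-p)d^2-\frac p6\bigl(z-(1-p)d\bigr)^2-\frac{1-p}6d^2 .$$
We use $(z-(1-p)d)^2\le\frac32z^2+3(1-p)^2d^2$. The resulting coefficient of $d^2$ is $(1-p)\bigl(p-\frac{p(1-p)}2-\frac16\bigr)$, which is nonnegative. The right side is therefore at least $\bar c^2-z^2/8=\psi_y(\bar c)+z^2/24$. Hence
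$$|\mu-\bar c|+\beta\psi_y(\bar c)+\beta z^2/24\le e_{\ell-1}.\tag{8}$$

If $|z|\le\Lambda/n$, the quantization error is at most $\Lambda/(2n^2)$. Otherwise, $\Lambda/(i+1)\le|z|\le\Lambda/i$ for some $1\le i<n$, and the error is at most $\Lambda/(2i(i+1))\le z^2/\Lambda$. Clipping does not increase it.

The left side of (7) is $2$-Lipschitz in $c\in[-1,1]$. Replacing $\bar c$ by the report thus increases it by at most $\Lambda/n^2+\beta z^2/24$. Together with (8), this proves (7). ∎

**Theorem 4.** *There are absolute constants $c,C>0$ and a number $t_0=t_0(a,\Delta)>0$ such that, for all $a,m\ge2$, all $0<t\le t_0$ and all sufficiently large $K$,*
$$c\,m^2\ln a\,\ln\frac1t\ \le\ \ln\ln\frac1{P_e^{fb}(T(K,a),m,t)}\ \le\ C\,m^2\ln a\,\ln\frac1t .\tag{9}$$
*The right inequality holds for all $0<t\le1/2$. Moreover, for fixed $a$ and any fixed $0<t<\alpha$, the middle term is $\Theta(m^2)$ as $m\to\infty$, with $K$ sufficiently large for each $m$.*

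*Proof.* *Right inequality.* Let $i=\lceil\log_aA\rceil\le14$ and $L=\lceil500m^2\ln(6/t)\rceil$. Take as clusters the subtrees rooted at levels $1,1+i,\dots,1+iL$. Only the uplink of its root leaves a subtree, so this hierarchy has width $m$ even with free feedback.

Here $M=a^{1+iL}$, and $R$ does not depend on $K$. Theorem 1 with $\epsilon=t/4$ gives $P_e^{fb}\ge2^{-M-2}$ for large $K$. Since $\ln M\le15L\ln a$, the inequality follows.

*Left inequality.* The protocol has three stages, which we describe from the top down.

**Gates.** An $(F,D)$-gate is a protocol on a perfect subtree with $F$ binary inputs. It must output a given bit whenever fewer than $D$ inputs differ from that bit. We construct gates with
$$D\ge\max(F/4,\sqrt F),\qquad\ln F\ge c'm^2\ln a,\tag{10}$$
where $c'>0$ is absolute.

Let $\ell=\lfloor \lfloor m/4\rfloor^2/768\rfloor$. If $\ell\ge4$, run Algorithm 1 with $\beta=1/4$ over $\ell$ levels and output the sign of the report. Since $e_\ell\le1/2$, this is a gate with $F=a^\ell$ and $D=\lceil F/4\rceil$. If $\ell<4$, then $m$ is bounded by an absolute constant. In that case, use the majority of $a$ children when $a\ge3$, and the AND of two ORs when $a=2$. Each choice satisfies (10).

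Let $J$ be the largest integer with $4^{-J}\ge12\sqrt t$. Stack $J$ layers of gates at the top of the tree. The decision can be wrong only if at least $D^J$ of the $F^J$ inputs are wrong.

Each node in this stage is queried once. Its parent replaces any reply that no inputs could have produced by a fixed possible reply. A captured node is then equivalent to a change of the inputs below it.

**Sampling.** Each input node obtains the output bit of a uniformly random *block* below it, using one bit per link. The blocks are the subtrees rooted at level $K-2h$, where $h$ is chosen below.

**Blocks.** A leaf with local decision $v$ sends $1$ with probability $\frac12+\frac12\bigl(v-\frac{P_d+P_{fa}}2\bigr)$. This bit is wrong with probability $\frac12-\frac\Delta4$ under both hypotheses.

A majority of three bits can be computed in two levels with one-bit replies. One child supplies the first bit. That bit is fed back to a second child, which returns the OR of two further bits if it is $1$, and their AND otherwise.

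Majority maps an error probability $x$ to $3x^2-2x^3$. Hence $h=\log_2\ln(1/t)+O_\Delta(1)$ iterations reduce the error of an honest block to at most $\sqrt t$. Since $N\le2a^K$, the fraction of blocks that meet $B$ is at most $2a^{2h}t$. This is at most $\sqrt t$ when $t\le t_0(a,\Delta)$.

**Analysis.** Call an input *bad* if its selected block meets $B$ or errs on the true observations. All other inputs are correct and have no captured ancestor. Inputs are bad independently, and the expected number of bad inputs is at most $2\sqrt t\,F^J\le D^J/6$. The Chernoff bound gives an error of at most $2^{-D^J}\le2^{-F^{J/2}}$. For small $t$, we have $J\ge\max(2,\frac14\ln(1/t))$. The left inequality now follows from (10).

*Fixed $t<\alpha$.* Choose $t<t'<\alpha$, and put $\Gamma=(1-t')\Delta-t'$, $\beta=\Gamma/4$ and $\ell=\lfloor\beta^2n^2/48\rfloor$. Each node at level $\ell$ obtains the local decision, coded as $\pm1$, of a uniformly random node of its subtree. Algorithm 1 gives the FC the mean of these inputs to within $\Gamma/2$.

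For large $K$, at most a fraction $t'$ of the nodes that can be sampled lie in $B$. As in Theorem 3, the worst-case expected means under the two hypotheses differ by at least $2\Gamma$. Thresholding at the midpoint gives an error of at most $\exp(-\Gamma^2a^\ell/8)$. Since $\ell=\Theta(m^2)$, this matches the right inequality of (9). ∎

Thus the floor cannot be removed, but it falls very quickly with the rate. Fix $a$ and $0<t<\alpha$, and allow free feedback. Then reaching error $\varepsilon$ in all sufficiently deep trees takes $\frac12\log_2\ln\ln(1/\varepsilon)+O(1)$ bits per uplink, and this many bits suffice.

## VI. Conclusion

We have studied Byzantine attacks on detection networks whose links have bounded rate. When degree and treewidth are bounded, any positive fraction of Byzantines causes an error floor, despite interaction and secret randomness. For arbitrary trees, the critical fraction is the parallel blinding fraction multiplied by the shattering fraction. For deep perfect trees with free feedback and small $t$, the floor is $\exp(-t^{-\Theta(m^2\ln a)})$.

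The constants in (9) have not been optimized. The left inequality of (9) uses feedback, and we do not claim it for one-way protocols. Theorem 1 applies to every graph, but we have not determined the critical fraction of general networks with cycles.

## Appendix A

We prove Lemma 1. For a prefix $\pi$ of a transcript of $S_i$, let $\Phi_i(\pi)$ be the maximum of
$$\mathbb E\bigl[f_i(X_i,\tau_i)\,\mathbf 1\{\tau_i\text{ begins with }\pi\}\bigr]$$
over the environments that agree with $\pi$.

If the next slot is incoming, then $\Phi_i(\pi)=\max_x\Phi_i(\pi x)$. If it is outgoing, then $\Phi_i(\pi)=\sum_x\Phi_i(\pi x)$, because the environment may be chosen separately after each symbol $x$.

Consider a joint history of the boundary slots of all the clusters, with projections $\pi_1,\dots,\pi_p$. We show by backward induction that
$$\mathbb E\Bigl[\mathbf 1\{\text{this history occurs}\}\prod_if_i\Bigr]\le\prod_i\Phi_i(\pi_i).$$

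A complete history can occur only if the labeling of each $S_i$ is compatible with $\pi_i$. In that case, the inequality follows from the independence of the $X_i$.

For an incomplete history, consider the next boundary slot. If its sender lies outside all the clusters, its symbol is determined by the history, and we apply the maximum rule to the receiver. If its sender lies in $S_i$, we sum over the symbol. We apply the sum rule to $S_i$, and the maximum rule to the receiver if that lies in another cluster.

The empty history gives the lemma. ∎
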